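# Sharp Rates and Exact Constants for Uniform Laws of Large Numbers with Sample Reuse, with Application to Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the error in the uniform law of large numbers when each of $n$ data points is paired with $m$ fresh auxiliary samples and the complexity of the function class is restricted only one variable at a time. There are three main results. 1) We prove matching upper and lower bounds for every integrable envelope. For bounded classes of dimension $d_X$ in the data variable and $d_Y$ in the auxiliary variable, the worst-case error is of order $\min\{1,\sqrt{d_X/n}+d_Y/m\}$. The auxiliary error thus decays like $1/m$ rather than $1/\sqrt m$. 2) For each such class of sets, the distribution-free error that remains as $n\to\infty$ is $\kappa/m$, up to a term exponentially small in $m$. Here $\kappa$ is an integer with a combinatorial description. 3) In the worst case, no scheme with nonnegative weights uses a given number of function evaluations more efficiently, up to constants. We apply these results to the stochastic optimization of unbounded objectives.

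## 1 Introduction

This paper gives sharp bounds on

$$
\Delta_{n,m}(\mathcal G):=\mathbb E\sup_{g\in\mathcal G}|\widehat Pg-Pg|,\qquad \widehat Pg:=\frac1{nm}\sum_{i=1}^n\sum_{j=1}^m g(X_i,Y_{i,j}),\tag{1}
$$

and on the excess risk $Pg^*-\inf_{g\in\mathcal G}Pg$ of a minimizer $g^*$ of $\widehat Pg$. Here $P=P_X\times P_Y$, we write $Pg=\int g\,dP$, and the samples $X_i\sim P_X$ and $Y_{i,j}\sim P_Y$ are all independent.

Birrell [1] proved concentration inequalities for this sampling scheme with unbounded $g$. He controls the fluctuations about the mean by conditions on one variable at a time. He controls the mean itself through the covering numbers of a parameter space, which restrict the dependence on $x$ and $y$ jointly. In the resulting bound [1, Lemma 3.9], reuse changes only a prefactor that is independent of $n$.

We ask whether the complexity hypothesis can also be imposed one variable at a time, and what reuse is then worth. Suppose that a bounded class has dimension $d_X$ in $x$ for each fixed $y$, and dimension $d_Y$ in $y$ for each fixed $x$. The usual uniform law of large numbers (ULLN), applied in each variable, gives an error of order $\sqrt{d_X/n}+\sqrt{d_Y/m}$. This suggests taking $m$ proportional to $n$. We show that the true worst-case order is

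$$
\min\Big\{1,\ \sqrt{d_X/n}+d_Y/m\Big\}.\tag{2}
$$

So $m\asymp\sqrt n$ always suffices for the parametric rate, even when there is no convergence at all for bounded $m$.

Throughout, $C$ and $c$ denote positive universal constants, and

$$
a:=d_X/n,\qquad b:=d_Y/m.
$$

### 1.1 Contributions

- Theorem 2.7 bounds $\Delta_{n,m}$ for any integrable envelope, with no logarithmic loss. Theorem 3.3 shows that the bound is attained for all $n,m,d_X,d_Y$ and every distribution of the envelope.
- Theorem 3.4 shows that (1), with a suitable ratio of $m$ to $n$, is optimal up to constants among all schemes with nonnegative weights.
- Theorem 4.2 finds the exact coefficient of $1/m$ for each class of sets. Corollary 4.4 shows that if reuse is needed for distribution-free convergence and achieves it, then the rate is exactly of order $n^{-1/2}+m^{-1}$. It also shows that, for sets, our complexity hypothesis is necessary.
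- Section 5 gives a concentration inequality for stochastic optimization under this hypothesis, and a lower bound for empirical minimizers.

### 1.2 Related Works

We take the sampling scheme (1) from [1]. Its sequel [2] obtains bounds that, for large $m$, are governed by the complexity of the averaged functions $x\mapsto P_Yg(x,\cdot)$. Remark 2.8 shows that this complexity and $d_Y$ together cannot yield the rate (2).

Dimensions measured along one coordinate were used by Livni and Mansour [12], Coregliano and Malliaris [4], and Holzman, Moran and Shlimovich [10]. For product distributions, these works estimate from full grids of samples, which gives a square-root error in each variable. The paper [10] also observes that the ordinary empirical mean, which is the case $m=1$, fails on graphs of permutations. Our Example 3.2 and Definition 4.1 build on that observation. Lemma 2.5 is a localized quantitative form of the packing property in [5], and uses the same idea of discretizing on a sample; see also [10]. Subsampling a grid is analyzed in [3] under a joint VC condition.

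We borrow the enlarged ghost sample of [6, 11], the entropy approach to finite de Finetti theorems [8], and the counting of boxes in dense hypergraphs [7]. Extracting a combinatorial witness from a failure of uniform convergence follows the pattern of Talagrand [13]. To our knowledge, the rate (2), its unbounded version and the integer constant of Theorem 4.2 are new.

## 2 A Uniform Law of Large Numbers with Sample Reuse under One-Component Entropy Bounds

**Definition 2.1.** A class of measurable $[-1,1]$-valued functions has *dimension at most $d$* if, for every probability measure $Q$ and every $\epsilon\in(0,1]$, it is covered by at most $(60/\epsilon)^d$ closed $L^1(Q)$-balls of radius $\epsilon$. The centers need not lie in the class.

**Assumption 2.2.** We have $\mathcal G=\{hf:f\in\mathcal F\}$ and $d_X,d_Y\in\mathbb Z^+$, where:

1. $h:\mathcal X\times\mathcal Y\to[0,\infty)$ belongs to $L^1(P)$.
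2. $\mathcal F$ is a nonempty countable class of measurable functions $\mathcal X\times\mathcal Y\to[-1,1]$.
3. For each $y$, the class $\{f(\cdot,y):f\in\mathcal F\}$ has dimension at most $d_X$.
4. For each $x$, the class $\{f(x,\cdot):f\in\mathcal F\}$ has dimension at most $d_Y$.

**Remark 2.3.** By Haussler's theorem [9], indicators of a class of VC dimension at most $d\ge1$ are covered by $e(d+1)(2e/\epsilon)^d\le(30/\epsilon)^d$ balls. If, as in [1], $g_\theta(x,y)$ is $L(x,y)$-Lipschitz in $\theta$ on the unit ball of $\mathbb R^k$, then any countable family of differences $g_\theta-g_0$ satisfies the assumption with $h=L$ and $d_X=d_Y=k$. We gain nothing over [1] from that choice. Our bounds matter when $d_X$ and $d_Y$ are much smaller than the joint dimension, which may be infinite.

The dimension does not increase when we pass to a subclass or multiply by a fixed $[0,1]$-valued function. We use three further facts about a countable class $\mathcal F$ of dimension at most $d$.

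**(F1)** The class $\{|f-f'|/2:f,f'\in\mathcal F\}$ has dimension at most $2d$. To see this, use pairs of centers.

**(F2)** If $|f|\le1_H$ for all $f$ and $\lambda$ is a finite measure, then $\mathcal F$ is covered by $(60(1+\lambda(H)/\eta))^d$ balls of radius $\eta$ in $L^1(\lambda)$. To see this, normalize $\lambda$ on $H$.

**(F3)** If $Q_s$ is the empirical measure of $s$ independent samples from $Q$ and $w\ge0$, then
$$
\mathbb E\sup_f|(Q_s-Q)(wf)|\le C\sqrt{d/s}\,\|w\|_{L^2(Q)}.
$$
Indeed, Definition 2.1, applied to measures reweighted by $w^2$, bounds the $L^2$ covering numbers at radius $\epsilon\|w\|_2$ by $(120/\epsilon^2)^d$. The claim is then the uniform entropy maximal inequality [14, Theorem 2.14.1].

Let $P_{X,n}$ and $P_{Y,m}$ be independent empirical measures. Write
$$
P_{X,n}\times P_{Y,m}-P=(P_{X,n}-P_X)\times P_Y+P_{X,n}\times(P_{Y,m}-P_Y).
$$
Applying (F3) to each term, with the other variable fixed, gives the known grid estimate

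$$
\mathbb E\sup_{g\in\mathcal G}|(P_{X,n}\times P_{Y,m}-P)g|\le C\|h\|_2(\sqrt a+\sqrt b).\tag{3}
$$

The same argument applies to $\widehat P$, but it lets each $X_i$ select its own worst function. We will show that condition 3 permits such separate choices only on a set of small measure. Such a set captures, on average, only $O(d_Y)$ of the samples attached to each $X_i$.

### 2.1 Covering Numbers under Product Measures

The following one-variable estimate is proved in Appendix A. The denominator in (5) is what removes the logarithms from our final bound.

**Lemma 2.4.** *Let $\mathcal U$ be a nonempty countable class of dimension at most $d$, with $0\le u\le1_H$ for all $u\in\mathcal U$. Put $p=Q(H)$ and $\beta=d/s$. Then, for every $K\ge e$,*

$$
\mathbb E\sup_u(Qu-4Q_su)\le C\beta\log(e+p/\beta),\tag{4}
$$

$$
\mathbb E\sup_u(Q_su-2KQu)\le C\beta\,\frac{\log(K+p/\beta)}{\log K}.\tag{5}
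$$

Both right-hand sides are increasing in $\beta$, and increasing and concave in $p$.

**Lemma 2.5.** *Let $\mathcal F$ satisfy conditions 2–4 of Assumption 2.2, with $|f|\le1_H$ for all $f$. Let $\mu\times\nu$ be a product probability measure with $(\mu\times\nu)(H)\le p$, and let $0<\epsilon\le p\le1$. Then $\mathcal F$ contains an $\epsilon$-net $\mathcal F_\epsilon$ for $L^1(\mu\times\nu)$ with*
$$
\log|\mathcal F_\epsilon|\le C\,d_Xd_Y\,\epsilon^{-1}\log^2(ep/\epsilon).
$$

*Proof.* Put $\mathcal U=\{|f-f'|/2:f,f'\in\mathcal F\}$, $\ell=\log(ep/\epsilon)$ and $s=\lceil C_1d_X\ell/\epsilon\rceil$. Let $\mu_s$ be the empirical measure of $s$ samples from $\mu$. Apply (4) for each $y$, integrate over $\nu$, and use Jensen's inequality. Since $2d_X/s\le2\epsilon/(C_1\ell)$, we obtain

$$
\mathbb E\sup_{u\in\mathcal U}\big[(\mu\times\nu)u-4(\mu_s\times\nu)u\big]\le\frac{C\epsilon}{C_1\ell}\log\Big(e+\frac{C_1\ell p}{2\epsilon}\Big)\le\frac\epsilon{12}
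$$

for a sufficiently large universal $C_1$. The supremum is nonnegative because $0\in\mathcal U$. By Markov's inequality, we can fix sample points $x_1,\dots,x_s$ for which it is at most $\epsilon/4$ and $(\mu_s\times\nu)(H)\le3p$.

For each $i$, use (F2) to cover $\{f(x_i,\cdot)\}$ by $L^1(\nu)$-balls of radius $\epsilon/16$. Assign to each $f$ one ball containing $f(x_i,\cdot)$ for every $i$. By concavity, the logarithm of the number of assignments is at most
$$
sd_Y\log(60(1+48p/\epsilon))\le Cd_Xd_Y\ell^2/\epsilon.
$$
If $f$ and $f'$ have the same assignment, then $u=|f-f'|/2$ satisfies $(\mu_s\times\nu)u\le\epsilon/16$, and hence $(\mu\times\nu)u\le\epsilon/2$. Keep one function for each assignment that occurs. ∎

### 2.2 Bounding the Error from the Auxiliary Samples

**Lemma 2.6.** *Let $\mathcal F$ satisfy conditions 2–4 of Assumption 2.2, with $|f|\le1_H$ for all $f$. Condition on $X_1,\dots,X_n$, and put $\overline P=P_{X,n}\times P_Y$ and $p=\overline P(H)$. Then*
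$$
\mathbb E_Y\sup_f|(\widehat P-\overline P)f|\le C\big(b+(abp)^{1/3}\big).
$$

*Proof.* We may assume $p>0$. Put $\rho=\max\{b/p,(ab/p^2)^{1/3}\}$. It suffices to bound the left-hand side by $Cp\rho$. It is always at most $2p$, so assume $\rho<1$.

Let $\epsilon_k=2^{-k}p$, and let $k_1$ be the least integer with $2^{-k_1}\le\rho^{3/2}$. Apply Lemma 2.5 to the product measure $\overline P$. For $0\le k\le k_1$, let $\pi_kf\in\mathcal F_{\epsilon_k}$ be a nearest point to $f$, and set $\pi_{-1}f=0$.

The increments $v=\pi_kf-\pi_{k-1}f$ satisfy $|v|\le2$ and $\overline Pv^2\le6\epsilon_k$. The logarithm of twice their number is at most $\Lambda_k=Cd_Xd_Y(k+1)^2/\epsilon_k$. Given the $X_i$, the $nm$ terms of $\widehat Pv$ are independent. Bernstein's inequality and a union bound therefore give

$$
\mathbb E_Y\max_v|(\widehat P-\overline P)v|\le C\Big(\sqrt{\frac{\epsilon_k\Lambda_k}{nm}}+\frac{\Lambda_k}{nm}\Big)\le C(k+1)^2\Big(\sqrt{ab}+\frac{ab}{\epsilon_k}\Big).
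$$

We have $ab\le p^2\rho^3$ and $\epsilon_k\ge p\rho^{3/2}/2$. The sum over $k\le k_1$ is thus at most $Cp\rho^{3/2}\log^3(e/\rho)\le Cp\rho$.

For the remainder, let $u=|f-\pi_{k_1}f|/2$. Then $\overline Pu\le p\rho^{3/2}$ and
$$
|(\widehat P-\overline P)(f-\pi_{k_1}f)|\le2\widehat Pu+2\overline Pu.
$$
Take $K=e\rho^{-1/2}$. Let $Q_m^i$ be the empirical measure of $Y_{i,1},\dots,Y_{i,m}$, and let $\mathcal U$ be as in the previous proof. Then

$$
\widehat Pu\le2ep\rho+\frac1n\sum_{i=1}^n\sup_{u'\in\mathcal U}\,(Q_m^i-2KP_Y)u'(X_i,\cdot).
$$

By (5), Jensen's inequality and $b\le p\rho$, the expectation of the last term is at most
$$
Cb\,\frac{\log(K+p/b)}{\log K}\le Cp\rho\,\frac{\log(K+1/\rho)}{\log K}.
$$
Since $K+1/\rho\le K^3$, this is at most $Cp\rho$. ∎

### 2.3 Combining the Two Sources of Error

**Theorem 2.7.** *Under Assumption 2.2 we have $\Delta_{n,m}(\mathcal G)\le C\omega_{n,m}(h)$, where*

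$$
\omega_{n,m}(h):=\inf_{M\ge0}\Big\{P(h-M)_++\sqrt{\frac{d_X}n}\,\|h\wedge M\|_{L^2(P)}+\frac{d_Y}m\,M\Big\}.\tag{6}
$$

**Remark 2.8.** Suppose that $\|h\|_q\le1$ with $2\le q\le\infty$, and let $1/q'=1-1/q$. The choices $M=0$ and $M=b^{-1/q}$ give

$$
\Delta_{n,m}(\mathcal G)\le C\min\{1,\sqrt a+b^{1/q'}\}.\tag{7}
$$

This improves the exponent in (3) for every $q>2$. If $Pe^{h^r}\le2$ for some $r\ge1$, and $b\le1$, then $M=\log^{1/r}(e/b)$ gives the bound $C(\sqrt a+b\log^{1/r}(e/b))$.

Condition 3 cannot be replaced by a condition on the averaged class. Let $Y$ be a random sign and $X$ be uniform on a very large finite set, and take all functions $\phi(x)y$ with $\phi=\pm1$. The averaged class is $\{0\}$ and $d_Y=1$, yet $\Delta_{n,m}\asymp m^{-1/2}$.

*Proof of Theorem 2.7.* Fix $M$, and put $h_M=h\wedge M$ and $\sigma=\|h_M\|_2$. Replacing $h$ by $h_M$ changes $\Delta_{n,m}$ by at most $2P(h-M)_+$. Applying (F3) for each $y$ and integrating gives
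$$
\mathbb E\sup_f|(\overline P-P)(h_Mf)|\le C\sqrt a\,\sigma.
$$

Next write $h_Mf=\int_0^Mf1_{\{h>t\}}\,dt$. Apply Lemma 2.6 to each class $\{f1_{\{h>t\}}:f\in\mathcal F\}$, and average over the $X_i$ using Jensen's inequality. Since $P(h>t)\le\sigma^2/t^2$ for $0<t<M$,

$$
\begin{aligned}
\mathbb E\sup_f|(\widehat P-\overline P)(h_Mf)|&\le C\int_0^M\big(b+(ab\sigma^2/t^2)^{1/3}\big)\,dt\\
&=C\big(bM+3(\sqrt a\,\sigma)^{2/3}(bM)^{1/3}\big).
\end{aligned}
$$

By the arithmetic–geometric mean inequality, this is at most $C(bM+\sqrt a\,\sigma)$. Add the three bounds and minimize over $M$. ∎

## 3 Lower Bounds for Sample Reuse

### 3.1 Sharpness for Every Envelope Distribution

Fix an integrable $h_0:[0,1)\to[0,\infty)$. Let $p(t)$ be the Lebesgue measure of $\{h_0>t\}$, and put
$$
\Phi(s):=\int_0^\infty\min\{p(t),s\}\,dt.
$$
We need two examples. The first is a standard construction.

**Example 3.1 (fluctuations of the data).** Let $x=(z,\chi,\zeta)$ be uniform on $[0,1)\times\{1,\dots,d_X\}\times\{\pm1\}$. Set $h(x,y)=h_0(z)$ and $f_\tau(x,y)=\tau_\chi\zeta$ for $\tau\in\{\pm1\}^{d_X}$. There are $2^{d_X}$ functions for fixed $y$ and two for fixed $x$, so Assumption 2.2 holds. Every $hf_\tau$ has mean zero. We claim that

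$$
\Delta_{n,m}\ge c\big(\Phi(a)+\sqrt a\,\sigma\big)\quad\text{whenever }\sigma:=\|h\wedge M\|_2\ge\sqrt a\,M.\tag{8}
$$

Write $X_i=(z_i,\chi_i,\zeta_i)$, $h_i=h_0(z_i)$ and $\eta_i=1_{\{\chi_i=1\}}$. Maximizing over $\tau$ and applying Khintchine's inequality gives
$$
\Delta_{n,m}=a\,\mathbb E\Big|\sum_i\eta_i\zeta_ih_i\Big|\ge\frac a{\sqrt2}\,\mathbb E\Big(\sum_i\eta_ih_i^2\Big)^{1/2}.
$$
The last expectation is at least
$$
\mathbb E\max_i\eta_ih_i=\int_0^\infty\big(1-(1-p(t)/d_X)^n\big)\,dt\ge\frac{\Phi(a)}{2a}.
$$
It is also at least $\mathbb E\sqrt V$, where $V=\sum_i\eta_i(h_i\wedge M)^2$. We have $\mathbb EV=\sigma^2/a\ge M^2$, and so $\mathbb EV^2\le(\mathbb EV)^2+M^2\mathbb EV\le2(\mathbb EV)^2$. Hölder's inequality gives $\mathbb E\sqrt V\ge\sqrt{\mathbb EV/2}$. This proves (8).

**Example 3.2 (memorization of auxiliary samples).** Let $P$ be Lebesgue measure on $[0,1)^2$. Cut each axis into $U$ equal intervals. A *row* is obtained by fixing the first coordinate, and a *column* by fixing the second. Let $\mathcal S_U$ consist of the indicators of unions of squares, with at most $d_Y$ squares in each row and at most $d_X$ in each column. Its VC dimensions in $x$ and in $y$ are at most $d_X$ and $d_Y$.

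Take $\mathcal F=\mathcal S_U$ and $h(x,y)=h_0(y)$. We claim that

$$
\lim_{U\to\infty}\sup_gPg=0,\qquad\liminf_{U\to\infty}\mathbb E\sup_g\widehat Pg\ge\Phi(b)/2.\tag{9}
$$

The first statement holds because $h$ is integrable and each set has area at most $d_Y/U$.

Almost surely, for all large $U$, the $X_i$ lie in distinct intervals and so do the $Y_{i,j}$. One member of $\mathcal S_U$ can then select, for every $i$, the $\min\{d_Y,m\}$ largest values $h_0(Y_{i,j})$. For each $i$, their sum is $\int_0^\infty\min\{d_Y,B_t\}\,dt$, where $B_t=\#\{j:h_0(Y_{i,j})>t\}$ is binomial. Moreover,
$$
\mathbb E\min\{d_Y,B_t\}\ge d_Y\,\mathbb E\big[1-(1-1/d_Y)^{B_t}\big]=d_Y\big(1-(1-p(t)/d_Y)^m\big)\ge\tfrac12\min\{d_Y,mp(t)\}.
$$
Fatou's lemma gives the second statement in (9).

**Theorem 3.3.** *Fix $n,m,d_X,d_Y\in\mathbb Z^+$ and a distribution on $[0,\infty)$ with finite mean. There are probability spaces and a finite class satisfying Assumption 2.2, with $h$ having this distribution, such that $\Delta_{n,m}(\mathcal G)\ge c\,\omega_{n,m}(h)$.*

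*Proof.* Let $h_0$ have the given distribution. Put $s=\max\{a,b\}$, $M=\inf\{t\ge0:p(t)\le s\}$ and $\sigma=\|h\wedge M\|_2$. Then
$$
\Phi(s)=sM+P(h-M)_+,\qquad\sigma^2=\int_0^M2t\,p(t)\,dt\ge aM^2.
$$
Hence $\omega_{n,m}(h)\le\Phi(a)+\sqrt a\,\sigma+\Phi(b)$. By (8) and (9), one of the two examples has the required error. ∎

Theorems 2.7 and 3.3 with $h\equiv1$ prove (2).

### 3.2 Comparison with Other Reuse Schemes

One might try to improve on (1) by sharing auxiliary samples, reusing data unevenly, stratifying or reweighting. The next result covers all such changes with nonnegative weights. The scheme may know $P$, but not the class.

**Theorem 3.4.** *Let $P$ be Lebesgue measure on $[0,1)^2$, let $2\le q\le\infty$, and let $S$ be a random nonnegative measure supported on at most $N$ points. There is a finite class satisfying Assumption 2.2, with $\|h\|_q\le1$, such that*
$$
\mathbb E\sup_{g\in\mathcal G}|Sg-Pg|\ge c\min\big\{1,(d_Xd_Y/N)^{1/(2+q')}\big\}.
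$$

**Remark 3.5.** For $\epsilon\le1$, take $n=\lceil d_X\epsilon^{-2}\rceil$ and $m=\lceil d_Y\epsilon^{-q'}\rceil$. By (7), the scheme (1) has error at most $C\epsilon$ and uses at most $4d_Xd_Y\epsilon^{-2-q'}$ points. It therefore attains this lower bound.

*Proof of Theorem 3.4.* Increasing $N$ if necessary, assume $T:=N/(d_Xd_Y)\ge1$. Let $\delta$ be the supremum of the expected error over all admissible finite classes. We may assume $\delta<\infty$. The class $\{1\}$ shows that the expected mass of $S$ is at least $1-\delta$.

Fix $R\in\mathbb Z^+$. Call a row *heavy* if it contains more than $Rd_Y$ atoms of $S$, and a column heavy if it contains more than $Rd_X$. Call an atom *light* if neither its row nor its column is heavy.

We bound the mass of each kind using a random class independent of $S$, whose expected error is still at most $\delta$. We compute conditionally on $S$, with $U$ so large that distinct coordinates of atoms lie in distinct intervals. Fatou's lemma then allows us to average over $S$ as $U\to\infty$.

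*Heavy rows and columns.* Give each of the $U$ intervals an independent uniform color $\chi\in\{1,\dots,d_X\}$ and sign $\zeta$. Take $h=1$ and $f_\tau(x,y)=\tau_{\chi(x)}\zeta(x)$. Then $\mathbb E\sup_\tau|Pf_\tau|\le\sqrt{d_X/U}\to0$.

Let $I$ be the set of heavy rows, $I_l$ the subset of color $l$, and $w_x$ the mass of row $x$. The inequalities of Khintchine, Cauchy–Schwarz and Jensen give
$$
\mathbb E_{\chi,\zeta}\sup_\tau Sf_\tau\ge\frac1{\sqrt2}\,\mathbb E_\chi\sum_l\Big(\sum_{x\in I_l}w_x^2\Big)^{1/2}\ge\frac1{\sqrt2}\sum_{x\in I}w_x\,\mathbb E_\chi|I_{\chi(x)}|^{-1/2}\ge\frac{\sum_{x\in I}w_x}{\sqrt{2(1+|I|/d_X)}}.
$$
Since $|I|/d_X\le T/R$, the heavy rows have expected mass at most $\delta\sqrt{2(1+T/R)}$. By symmetry, so do the heavy columns.

*Light atoms.* Let $U$ be divisible by $4R$, and let $H$ be the union of a uniformly random set of $U^2/(4R)$ squares. Take $h=(4R)^{1/q}1_H$ and $\mathcal F=\mathcal S_U$. Then $\|h\|_q=1$ and $\sup_gPg\le(4R)^{1/q}d_Y/U\to0$.

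Keep a light atom if it lies in $H$, fewer than $d_Y$ other atoms of its row lie in $H$, and fewer than $d_X$ other atoms of its column lie in $H$. Given the first condition, each of the others fails with probability at most $1/4$, by Markov's inequality. So each light atom is kept with probability at least $1/(8R)$. The squares of the kept atoms form a member of $\mathcal S_U$. Hence the light atoms have expected mass at most $2(4R)^{1/q'}\delta$.

Altogether,
$$
1-\delta\le2\delta\sqrt{2(1+T/R)}+2(4R)^{1/q'}\delta.
$$
Taking $R=\lceil T^{q'/(2+q')}\rceil$ gives $\delta\ge cT^{-1/(2+q')}$. ∎

| Scheme | Worst-case error | Evaluations for error $\epsilon$ |
|---|---|---|
| Independent pairs ($m=1$) | does not tend to $0$ | no number suffices |
| Full $n\times m$ grid | $\sqrt{d_X/n}+\sqrt{d_Y/m}$ | $d_Xd_Y\epsilon^{-4}$ |
| Sample reuse (1) | $\sqrt{d_X/n}+d_Y/m$ | $d_Xd_Y\epsilon^{-3}$ |
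| Best nonnegative scheme on $N$ points | $(d_Xd_Y/N)^{1/3}$ | $d_Xd_Y\epsilon^{-3}$ |

*Table 1: Orders of magnitude for $h\equiv1$ and small errors. The grid entry follows from (3) and from Example 3.1 in either variable.*

## 4 The Exact Benefit of Sample Reuse for a Fixed Class

So far the class could depend on $n$ and $m$. We now fix a nonempty countable class $\mathcal C$ of measurable subsets of $\mathcal X\times\mathcal Y$, identified with their indicators, and study
$$
\Delta^*_{n,m}:=\sup_{P_X,P_Y}\Delta_{n,m}(\mathcal C).
$$
By Jensen's inequality for leave-one-out averages, this is non-increasing in $n$. Let $v_X$ be the supremum over $y$ of the VC dimension in $x$, and define $v_Y$ symmetrically.

**Definition 4.1.** A class of sets *contains $k$ permutation blocks* if for every $N$ there are points $x_i$ and $y_{l,j}$ ($i,j\le N$, $l\le k$) with the following property. For all permutations $\pi_1,\dots,\pi_k$ of $\{1,\dots,N\}$, some set $A$ in the class satisfies

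$$
(x_i,y_{l,j})\in A\iff j=\pi_l(i).\tag{10}
$$

Let $\kappa$ be the supremum of those $k\ge0$ for which $\mathcal C$, or the class of its complements, contains $k$ permutation blocks.

In other words, any $k$ permutation matrices placed side by side occur on one $N\times kN$ grid. For $N\ge2$, the points $y_{1,1},\dots,y_{k,1}$ are shattered at $x_1$. Hence $\kappa\le v_Y$.

**Theorem 4.2.** *Suppose that $v_X,v_Y<\infty$. For every $m$,*

$$
\frac\kappa m\Big(1-\Big(1-\frac1\kappa\Big)^m\Big)\le\lim_{n\to\infty}\Delta^*_{n,m}\le\frac\kappa m,\tag{11}
$$

*where the left-hand side is $0$ if $\kappa=0$. In particular, $\lim_{m\to\infty}\lim_{n\to\infty}m\Delta^*_{n,m}$ exists and equals the integer $\kappa$.*

**Remark 4.3.** Every value of $\kappa$ occurs. The finite subsets of $\mathbb Z^2$ with at most $k$ points in each row and at most one in each column have $\kappa=v_Y=k$.

It can also happen that $\kappa<v_Y$. The finite subsets of $\mathbb Z^2$ whose rows and columns are all intervals have $v_Y=2$ and contain one permutation block. Two blocks would require $N^2$ pairs among $2N$ ordered points to be all consecutive, or all to have consecutive complements. This fails for $N\ge3$. So for this class the limit in (11) is exactly $1/m$ for every $m$.

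The upper bound uses the following lemma, proved in Appendix B.

**Rearrangement Lemma.** *For all $N,k\in\mathbb Z^+$ and $\alpha\in(0,1)$ there is an integer $s\ge N$ with the following property. Let $\mu=P_X\times P_Y^k$ on $\mathcal Z=\mathcal X\times\mathcal Y^k$. Let $\mathcal A_s\subset\mathcal Z^s$ be measurable and invariant under permutations of its $s$ entries, with $\mu^s(\mathcal A_s)\ge\alpha^s$. Let $\mathcal A_N\subset\mathcal Z^N$ be measurable and contain every $N$-subtuple of every member of $\mathcal A_s$. Then there are points $x_i,y_{l,j}$ such that*
$$
\big((x_i,y_{1,\pi_1(i)},\dots,y_{k,\pi_k(i)})\big)_{i\le N}\in\mathcal A_N\quad\text{for all permutations }\pi_1,\dots,\pi_k.
$$

*Proof of Theorem 4.2.* For the lower bound, assume $\kappa\ge1$. Taking complements does not change $\Delta^*_{n,m}$, so assume that $\mathcal C$ contains $\kappa$ blocks. Let $P_X$ and $P_Y$ be uniform on the points of Definition 4.1. With probability tending to one as $N\to\infty$, no point is sampled twice.

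On that event, select one sample $Y_{i,j}$ for each $i$ and each block hit by $Y_{i,1},\dots,Y_{i,m}$. In each block the selection extends to a permutation. Some $A\in\mathcal C$ therefore contains all selected pairs $(X_i,Y_{i,j})$ and has $P(A)=1/N$. For each $i$, the expected number of blocks hit is $\kappa(1-(1-1/\kappa)^m)$. Letting $N\to\infty$ proves the lower bound for every $n$.

For the upper bound, suppose that $\Delta^*_{n,m}>\kappa/m+4\gamma$ for some $\gamma>0$ and all $n$. Since $\Delta^*_{n,m}\le1$, we have $k:=\kappa+1\le m$. We will construct $k$ permutation blocks.

Put $\alpha=2^{-m}\gamma$ and $d=\max\{v_X,v_Y,1\}$. Fix $N$ and take $s$ from the Rearrangement Lemma. We then choose $\epsilon\le\gamma$ small and $n$ large, in that order. Finally, we choose $P$ with $\Delta_{n,m}(\mathcal C)>\kappa/m+4\gamma$.

*Step 1: the error comes from sets of small measure.* By Lemma 2.5, $\mathcal C$ contains an $\epsilon$-net for $L^1(P)$ whose size is at most some $L=L(d,\epsilon)$. For $A_0$ in the net, define
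$$
W^+(A_0)=\sup_A\widehat P(A\setminus A_0),\qquad W^-(A_0)=\sup_A\widehat P(A_0\setminus A),
$$
where both suprema are over $A\in\mathcal C$ with $P(A\triangle A_0)\le\epsilon$. Then
$$
\sup_{A\in\mathcal C}|\widehat P(A)-P(A)|\le\max_{A_0,\pm}W^\pm(A_0)+\max_{A_0}|\widehat P(A_0)-P(A_0)|+\epsilon.
$$
Changing one group $(X_i,Y_{i,1},\dots,Y_{i,m})$ changes $W^\pm(A_0)$ and $\widehat P(A_0)$ by at most $1/n$. McDiarmid's inequality and a union bound give
$$
\Delta_{n,m}(\mathcal C)\le\max_{A_0,\pm}\mathbb EW^\pm(A_0)+\epsilon+C\sqrt{\log(2L)/n}.
$$
For large $n$, one of these expectations is therefore at least $\kappa/m+2\gamma$. After passing to complements if necessary, we have a fixed set $A_0$ such that
$$
\mathbb E\sup_{D\in\mathcal D}\widehat P(D)\ge\frac{k-1}m+2\gamma,\qquad\mathcal D:=\{A\setminus A_0:A\in\mathcal C,\ P(A\triangle A_0)\le\epsilon\}.
$$

*Step 2: many groups have $k$ points in one small set.* For a $k$-element set $J\subset\{1,\dots,m\}$, let
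$$
\phi_J=\max_{D\in\mathcal D}\frac1n\#\{i:(X_i,Y_{i,j})\in D\text{ for all }j\in J\}.
$$
A group with at least $k$ points in $D$ is counted for some $J$. Thus $\widehat P(D)\le(k-1)/m+\sum_J\phi_J$. The variables $\phi_J$ have the same distribution, so $\phi:=\phi_{\{1,\dots,k\}}$ satisfies $\mathbb E\phi\ge2\alpha$. Let $D^*$ be the first set attaining $\phi$ in a fixed enumeration of $\mathcal D$.

*Step 3: removing points that join different groups.* For $r\ge1$, let $\mathcal A_r$ consist of the tuples $((x_t,y_{1,t},\dots,y_{k,t}))_{t\le r}$ for which some $D\in\mathcal D$ satisfies
$$
(x_t,y_{l,t'})\in D\iff t=t'\qquad\text{for all }t,t',l.
$$
These sets are measurable and permutation invariant, and the property passes to subtuples.

Write $Z_i=(X_i,Y_{i,1},\dots,Y_{i,k})$, and draw $i_1,\dots,i_s$ independently and uniformly from $\{1,\dots,n\}$. With probability $\mathbb E\phi^s\ge(2\alpha)^s$, we have $(X_{i_t},Y_{i_t,l})\in D^*$ for all $t\le s$ and $l\le k$. For $t\ne t'$, the grid estimate (3) gives
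$$
\mathbb P\big((X_{i_t},Y_{i_{t'},l})\in D^*\big)\le\mathbb E\sup_{D\in\mathcal D}\frac1{n^2}\sum_{i,i'}1_D(X_i,Y_{i',l})\le\epsilon+C\sqrt{d/n}.
$$
If the first event occurs and none of the latter events does, then the indices are distinct and $(Z_{i_1},\dots,Z_{i_s})\in\mathcal A_s$. Given that the indices are distinct, this tuple has distribution $\mu^s$. Hence
$$
\mu^s(\mathcal A_s)\ge(2\alpha)^s-s^2k\big(\epsilon+C\sqrt{d/n}\big)\ge\alpha^s
$$
for small $\epsilon$ and large $n$.

*Step 4: the permutation blocks.* The Rearrangement Lemma now gives a grid on which every pattern (10) is realized by some $D=A\setminus A_0\in\mathcal D$. Every point of the grid belongs to one of these patterns, so the grid is disjoint from $A_0$. Thus $A$ realizes the same pattern as $D$.

So for every $N$, such a grid exists for $\mathcal C$ or for its complements. One alternative holds for infinitely many $N$, and hence, by restriction, for all $N$. This gives $\kappa\ge k=\kappa+1$, a contradiction. ∎

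**Corollary 4.4.** *Exactly one of the following holds.*

1. *$v_X$ or $v_Y$ is infinite, and $\Delta^*_{n,m}=1$ for all $n,m$.*
2. *Both are finite, $\kappa=0$, and $\Delta^*_{n,m}\to0$ as $n\to\infty$ for every $m$.*
3. *Both are finite, $\kappa\ge1$, and for all $n,m$,*
$$
c\big(n^{-1/2}+m^{-1}\big)\le\Delta^*_{n,m}\le C\big(\sqrt{v_X/n}+v_Y/m\big).
$$

*In the third case, $\Delta^*_{n,m_n}=O(n^{-1/2})$ if and only if $\liminf m_n/\sqrt n>0$.*

*Proof.* If one dimension is infinite, make the corresponding marginal uniform on a shattered set of size $N$, and the other marginal the point mass at which the shattering occurs. Selecting exactly the sampled points gives an error of at least $1-nm/N$. Let $N\to\infty$.

The second case follows from (11). In the third, the upper bound is Theorem 2.7, and (11) gives $\Delta^*_{n,m}\ge1/m$. Finally, take $N=2$ in Definition 4.1, $P_X$ uniform on $\{x_1,x_2\}$ and $P_Y=\delta_{y_{1,1}}$. The error is then at least $\mathbb E|\mathrm{Bin}(n,1/2)/n-1/2|\ge cn^{-1/2}$. ∎

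## 5 Application to Stochastic Optimization

Let $g^*$ be a measurably chosen member of $\mathcal G$ with $\widehat Pg^*\le\inf_g\widehat Pg+\epsilon^{\mathrm{opt}}$, and let $\mathcal E=Pg^*-\inf_gPg$. The next theorem replaces the entropy term of [1, Theorems 4.3 and 4.5] by (6).

**Theorem 5.1.** *Under Assumption 2.2, $\mathbb E\mathcal E\le C\omega_{n,m}(h)+\epsilon^{\mathrm{opt}}$.*

*Suppose in addition that there are finite integrable functions $h_{\mathcal X},h_{\mathcal Y}$ such that, for all $g\in\mathcal G$ and all arguments,*
$$
|g(x,y)-g(\tilde x,y)|\le h_{\mathcal X}(x,\tilde x,y),\qquad|g(x,y)-g(x,\tilde y)|\le h_{\mathcal Y}(y,\tilde y).
$$
*For independent $X,\tilde X\sim P_X$ and $Y,\tilde Y\sim P_Y$, put*
$$
\xi_X(\lambda)=\log\mathbb E\cosh\big(\lambda P_Yh_{\mathcal X}(X,\tilde X,\cdot)\big),\qquad\xi_Y(\lambda)=\log\mathbb E\cosh\big(\lambda h_{\mathcal Y}(Y,\tilde Y)\big).
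$$
*If these are finite on $[0,K_X)$ and $[0,K_X/m)$ respectively, then for all $t\ge0$,*
$$
\mathbb P\big(\mathcal E\ge t+C\omega_{n,m}(h)+\epsilon^{\mathrm{opt}}\big)\le\exp\Big(-n\sup_{0\le\lambda<K_X}\{\lambda t/2-\xi_X(\lambda)-m\xi_Y(\lambda/m)\}\Big).\tag{12}
$$

*Proof.* Let $W=\sup_g|\widehat Pg-Pg|$. Then $\mathcal E\le2W+\epsilon^{\mathrm{opt}}$, and Theorem 2.7 bounds $\mathbb EW$. Under the additional hypotheses, [1, Lemma 3.3] applied to $\mathcal G\cup(-\mathcal G)$ states that $\mathbb P(W-\mathbb EW\ge t/2)$ is at most the right-hand side of (12). ∎

Empirical minimizers can incur both terms of (7).

**Theorem 5.2.** *Fix $n,m,d_X,d_Y$ and $2\le q\le\infty$. There is a finite class satisfying Assumption 2.2, with $\|h\|_q\le2$, for which every exact empirical minimizer satisfies*
$$
\mathbb P\big(\mathcal E\ge c\min\{1,\sqrt a+b^{1/q'}\}\big)\ge c.
$$

*Proof.* Write $Z=\sup_g\widehat Pg\ge0$. In Example 3.1 with $h_0=1$, the bound (8) gives $\mathbb EZ\ge c\min\{1,\sqrt a\}$. Since $Z\le1$, the Cauchy–Schwarz inequality gives $\mathbb EZ^2\le\min\{1,a\}$.

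In Example 3.2, put $\beta=\min\{b,1\}$ and $h_0=\beta^{-1/q}1_{[0,\beta)}$. Then $\Phi(b)=\beta^{1/q'}$. We always have $Z\le\beta^{-1/q}$, and $Z\le\beta^{1/q'}$ when the samples lie in distinct intervals. So for large $U$ we have $\mathbb EZ\ge c\beta^{1/q'}$ and $\mathbb EZ^2\le2\beta^{2/q'}$.

Choose the example with the larger value of $z:=\mathbb EZ/2$. Then $z\le1$, and $\sup_gPg\le z/2$ if $U$ is large. The Paley–Zygmund inequality gives $\mathbb P(Z>z)\ge c$.

Now minimize over the functions $-g$ together with the constant $-z$, using the envelope $h\vee1$. The one-component covering numbers are at most $(30/\epsilon)^d+1\le(60/\epsilon)^d$, with $d=d_X$ or $d_Y$, so Assumption 2.2 holds. When $Z>z$, no empirical minimizer is the constant, and hence $\mathcal E\ge z/2$. ∎

## 6 Conclusion

The joint complexity hypothesis in the sample-reuse ULLN of [1] can be replaced by hypotheses on one variable at a time. For distribution-free convergence on classes of sets, these cannot be weakened further. Under them, reuse affects the rate of convergence itself. Theorems 2.7 and 3.3 identify the worst-case error as (6), and Theorem 3.4 shows that other nonnegative schemes cannot improve the resulting cost. For a fixed class of sets, Theorem 4.2 gives the exact coefficient of $1/m$. That theorem concerns an iterated limit, and we have not determined how large $n$ must be, relative to $m$, for this coefficient to appear.

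## Appendix A. Proof of Lemma 2.4

Fix an integer $R\ge2$. Draw $s$ groups of $R$ independent samples from $Q$, and select one sample uniformly from each group. Let $Q_s$ be the empirical measure of the selected samples and $\overline Q$ that of all $sR$ samples. Then

$$
\mathbb E[\overline Qu\mid\text{selected samples}]=R^{-1}Q_su+(1-R^{-1})Qu.\tag{13}
$$

Condition on all $sR$ samples, and let $T$ be the number in $H$. Apply (F2) to their counting measure with $\eta=d$, and clip the centers to $[0,1]$. This gives a set $\mathcal V$ with $\log|\mathcal V|\le d\log(60(1+T/d))$, such that each $u$ has some $v\in\mathcal V$ with
$$
Q_s|u-v|\le\beta,\qquad\overline Q|u-v|\le\beta/R,
$$
whichever samples are selected. Since $\mathbb ET=sRp$, Jensen's inequality gives
$$
\mathbb E\big[\beta\log(60(1+T/d))\big]\le\Gamma_R:=\beta\log(60(1+Rp/\beta)).
$$

For $t\in[0,1]$ and $\lambda\in\mathbb R$ we have $e^{\lambda t}\le1+(e^\lambda-1)t$. Averaging over the independent selections shows that $\mathbb E_{\mathrm{sel}}\exp\big(s[\lambda Q_sv-(e^\lambda-1)\overline Qv]\big)\le1$ for each $v$. Consequently,

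$$
\mathbb E_{\mathrm{sel}}\max_{v\in\mathcal V}\big[\lambda Q_sv-(e^\lambda-1)\overline Qv\big]\le s^{-1}\log|\mathcal V|.\tag{14}
$$

First take $\lambda=-1$ and $R=2$. Since $1-e^{-1}\ge1/2$, we obtain
$$
\mathbb E\sup_u(\overline Qu/2-Q_su)\le\Gamma_2+2\beta.
$$
By (13), the conditional expectation of $\overline Qu/2-Q_su$ is at least $(Qu-4Q_su)/4$. Jensen's inequality yields (4).

Next take $\lambda=\log K$ and $R=\lceil2K\rceil$. Since $(K-1)/\log K\le K$, (14) gives
$$
\mathbb E\sup_u(Q_su-K\overline Qu)\le\frac{\Gamma_R}{\log K}+2\beta\le C\beta\,\frac{\log(K+p/\beta)}{\log K}.
$$
By (13), the conditional expectation of $Q_su-K\overline Qu$ is at least $(Q_su-2KQu)/2$. Jensen's inequality yields (5). ∎

## Appendix B. Proof of the Rearrangement Lemma

Put $\Lambda=\log(1/\alpha)$ and $s=2Nr$, where the integer $r$ is so large that

$$
(N!)^k\,2^N\,\frac{6N\Lambda}r<\Big(\frac{\alpha^{12}}4\Big)^{N^{k+1}}.\tag{15}
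$$

We first find a large set $B\subset\mathcal Z$ for which nearly all of $B^N$ lies in $\mathcal A_N$.

Let $(W_1,\dots,W_s)$ have distribution $\mu^s(\cdot\mid\mathcal A_s)$. This distribution is exchangeable and has a density with respect to $\mu^s$, so the conditional distributions below exist. For $0\le j<s$, let $\nu_j$ be the distribution of $W_{j+1}$ given $W_1,\dots,W_j$, and put $D_j=\mathbb E\,\mathrm{KL}(\nu_j\|\mu)$.

The chain rule gives $\sum_jD_j\le\Lambda s$. By exchangeability, $\nu_j=\mathbb E[\nu_{j+1}\mid W_1,\dots,W_j]$, so $D_j$ is non-decreasing by convexity. Hence $D_{Nr}\le2\Lambda$, and some $j\in\{0,N,\dots,N(r-1)\}$ satisfies $D_{j+N}-D_j\le2\Lambda/r$.

Let $\tau$ be the distribution of $(W_{j+1},\dots,W_{j+N})$ given $W_1,\dots,W_j$. All its marginals equal $\nu:=\nu_j$, so
$$
\mathbb E\,\mathrm{KL}(\tau\|\nu^N)=\mathbb E\,\mathrm{KL}(\tau\|\mu^N)-ND_j=\sum_{i=0}^{N-1}(D_{j+i}-D_j)\le\frac{2N\Lambda}r.
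$$
Since $\tau(\mathcal A_N)=1$, we have $\mathrm{KL}(\tau\|\nu^N)\ge-\log\nu^N(\mathcal A_N)\ge\nu^N(\mathcal A_N^c)$. By Markov's inequality, some realization of $\nu$ satisfies both
$$
\mathrm{KL}(\nu\|\mu)\le6\Lambda,\qquad\nu^N(\mathcal A_N^c)\le6N\Lambda/r.
$$

Let $B=\{d\nu/d\mu\ge1/2\}$, so that $\nu(B)\ge1/2$. Data processing gives $\mathrm{KL}(\nu\|\mu)\ge\nu(B)\log(1/\mu(B))-\log2$. Therefore
$$
\mu(B)\ge\alpha^{12}/4,\qquad\mu^N(B^N\setminus\mathcal A_N)\le2^N\cdot6N\Lambda/r.
$$

Finally, draw all $x_i\sim P_X$ and $y_{l,j}\sim P_Y$ independently. By Jensen's inequality, applied once in each of the $k+1$ coordinates, all $N^{k+1}$ points $(x_i,y_{1,j_1},\dots,y_{k,j_k})$ lie in $B$ with probability at least $\mu(B)^{N^{k+1}}$. Each of the $(N!)^k$ rearranged tuples has distribution $\mu^N$. By (15) and a union bound, with positive probability all these points lie in $B$ and no rearranged tuple lies in $B^N\setminus\mathcal A_N$. Every rearranged tuple then lies in $\mathcal A_N$. ∎

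## References

[1] J. Birrell, *Concentration inequalities for stochastic optimization of unbounded objective functions with application to denoising score matching*, arXiv (2025), doi:10.1137/25M1748664.

[2] J. Birrell, *A generalized McDiarmid inequality: non-uniform unbounded differences and sample reuse*, arXiv:2610.17159 (2026).

[3] S. Clémençon, I. Colin and A. Bellet, *Scaling-up empirical risk minimization: optimization of incomplete U-statistics*, J. Mach. Learn. Res. 17 (2016).

[4] L. N. Coregliano and M. Malliaris, *High-arity PAC learning via exchangeability*, arXiv:2402.14294 (2024).

[5] L. N. Coregliano and M. Malliaris, *A packing lemma for $\mathrm{VCN}_k$-dimension and learning high-dimensional data*, arXiv:2505.15688 (2025).

[6] L. Devroye, *Bounds for the uniform deviation of empirical measures*, J. Multivariate Anal. 12 (1982).

[7] P. Erdős, *On extremal problems of graphs and generalized graphs*, Israel J. Math. 2 (1964).

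[8] L. Gavalakis and I. Kontoyiannis, *An information-theoretic proof of a finite de Finetti theorem*, Electron. Commun. Probab. 26 (2021).

[9] D. Haussler, *Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension*, J. Combin. Theory Ser. A 69 (1995).

[10] R. Holzman, S. Moran and A. Shlimovich, *Uniform laws of large numbers in product spaces*, arXiv:2603.24493 (2026).

[11] J. Komlós, J. Pach and G. Woeginger, *Almost tight bounds for $\epsilon$-nets*, Discrete Comput. Geom. 7 (1992).

[12] R. Livni and Y. Mansour, *Graph-based discriminators: sample complexity and expressiveness*, NeurIPS (2019).

[13] M. Talagrand, *The Glivenko–Cantelli problem*, Ann. Probab. 15 (1987).

[14] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer (1996).
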